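\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks[3]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Central Approximation for Dense Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mori and Tanaka determined, up to a factor $1+o(1)$, the partition function of a dense model on a finite alphabet when the variational problem for its exponent has a unique, strictly positive and nondegenerate solution.
We give a short self-contained proof which needs no Stirling formula, no truncation of the sum and no Riemann sum.
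The tails are controlled all at once by the trace of a triangular matrix.
\end{abstract}

\section{Introduction}
Many partition functions of statistical physics and information theory are sums over $N$ letters in which the summand depends only on the type of the sequence.
The exponent $F$ of such a sum $Z_N$ is a maximum over probability measures.
For dense models with a unique, strictly positive and nondegenerate maximizer, the main theorem of Mori and Tanaka~\cite[Theorem~3]{MT} states that
\begin{equation}\label{eq:goal}
Z_N=\e^{NF}\Delta^{-\frac12}(1+o(1))
\end{equation}
where $\Delta$ is an explicit determinant.
The aim of this paper is a simpler proof of~\eqref{eq:goal} with no additional assumption.

Two kinds of proof are known.
The first sums over types: one discards the distant types, expands the remaining multinomial coefficients uniformly, passes from a lattice sum to an integral, and converts the resulting determinant into $\Delta$.
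This is the route of~\cite{MT}.
A concise version of its analytic steps is~\cite[Lemma~1.1]{JKL}, and a general theorem on such lattice sums is~\cite[Theorem~2.3]{GJR}.
The second kind, due to Martin-L\"of~\cite{ML} and Bolthausen~\cite{Bo}, changes the measure and applies the central limit theorem.
It reaches far beyond finite alphabets.
Its difficulty lies in the tails, for which~\cite{Bo} estimates moderate and large deviations separately.

We keep the change of measure and replace the tail analysis by a single inequality: the remaining exponent is at most $\theta$ times the relative entropy, for some $\theta<1$.
Comparisons of energy with entropy are familiar from second-moment computations; see, e.g., \cite{DK}, where a lattice sum follows.
Here the comparison leaves only an exponential moment of the empirical relative entropy.
Agrawal~\cite{Ag} bounded this moment and used the bound to find its limit, which is the closest precedent for our argument.
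He, and Guo and Richardson~\cite{GR} for general alphabets, majorize the moment by a sum which they evaluate through inductions.
We observe that this sum is the trace of a Wright--Fisher transition matrix, whose triangular action on polynomials is classical~\cite{Fe}, \cite{Ca}.
The bound then takes a few lines.
To our knowledge, this proof of the bound and its use for~\eqref{eq:goal} are new.

In Section~\ref{sec:sparse} we add Stirling's formula and deduce the result on regular factor graphs which is stated without proof in~\cite{MT}, under the assumptions made there and for the sizes $N$ satisfying a necessary congruence.

\section{Notations and a useful inequality}
Let $\Omega$ be a finite set.
For probability measures $\nu$ and $\pi>0$ on $\Omega$, we write $\langle a\rangle_\nu:=\sum_x\nu(x)a(x)$, $\cH(\nu):=-\langle\log\nu\rangle_\nu$ and $\cK(\nu\|\pi):=\langle\log(\nu/\pi)\rangle_\nu$, with $0\log0=0$ and $0^0=1$.
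The empirical distribution of $(x_1,\dotsc,x_N)\in\Omega^N$ is $L_N$, and $\E_\pi$ is the expectation when the $x_i$ are independent with law $\pi$.
We write $A^t$ for the transpose, $\|\cdot\|$ for the Euclidean norm, $\binom Nv$ for the multinomial coefficient of a vector $v$ of counts, and $(a)_j:=a(a-1)\dotsm(a-j+1)$.
The symbol $\Rightarrow$ denotes convergence in law.

From probability we use the central limit theorem for bounded i.i.d.\ vectors and the basic properties of convergence in law~\cite[Sections~25 and~29]{Bi}.
Among them is the \emph{moment criterion}: if $Y_N\Rightarrow Y$ and $\sup_N\E|Y_N|^p<\infty$ for some $p>1$, then $\E[Y_N]\to\E[Y]$.

The next lemma is the inequality of~\cite[Theorem~I.3]{Ag}.

\begin{lemma}[Exponential moment of the relative entropy]\label{lem:trace}
For $\pi>0$, $0<\theta<1$ and $N\ge1$,
\begin{equation*}
\E_\pi\big[\e^{\theta N\cK(L_N\|\pi)}\big]\le(1-\theta)^{-(|\Omega|-1)}.
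\end{equation*}
\end{lemma}
\begin{proof}
Let $\Omega=\{0,\dotsc,k\}$.
A type is a vector $v=(v_0,\dotsc,v_k)$ of non-negative integers with sum $N$.
For types $v$ and $w$, put
\begin{equation*}
p_v:=\theta\frac vN+(1-\theta)\pi,\qquad
P(v,w):=\binom Nw\prod_{x=0}^kp_v(x)^{w_x}.
\end{equation*}
By the weighted arithmetic-geometric mean inequality, the expectation in question is
\begin{equation*}
\sum_v\binom Nv\prod_{x=0}^k\Big[\Big(\frac{v_x}N\Big)^{\theta}\pi(x)^{1-\theta}\Big]^{v_x}
\le\sum_vP(v,v)=\tr P.
\end{equation*}
For $j\in\mathbb{Z}_{\ge0}^k$ with $|j|:=j_1+\dotsb+j_k\le N$, let $e_j(v):=\prod_{x=1}^k(v_x)_{j_x}$.
These form a basis of the functions on types, since $e_j(v)\ne0$ exactly when $v_x\ge j_x$ for all $x\ge1$.
Now $e_j$ counts the ordered $|j|$-tuples of distinct positions carrying a prescribed list of letters, so
\begin{align*}
(Pe_j)(v)&=(N)_{|j|}\prod_{x=1}^kp_v(x)^{j_x}\\
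&=\frac{(N)_{|j|}}{N^{|j|}}\theta^{|j|}e_j(v)+R_j(v_1,\dotsc,v_k)
\end{align*}
where $R_j$ is a polynomial of degree less than $|j|$, hence a combination of the $e_i$ with $|i|<|j|$.
Thus $P$ is triangular in this basis, with diagonal entries at most $\theta^{|j|}$, and
$\tr P\le\sum_{j\in\mathbb{Z}_{\ge0}^k}\theta^{|j|}=(1-\theta)^{-k}$.
\end{proof}

\section{Dense model}
\subsection{Asymptotic formula}
Let $f\colon\Omega\to\mathbb{R}$ and $\phi\colon\Omega\to\mathbb{R}^d$, and let $g$ be a continuous real function on the convex hull of $\phi(\Omega)$.
Define
\begin{align}
Z_N&:=\sum_{\bm{x}\in\Omega^N}\exp\bigg\{\sum_{i=1}^Nf(x_i)+Ng\bigg(\frac1N\sum_{i=1}^N\phi(x_i)\bigg)\bigg\}\label{eq:Z}\\
F&:=\max_\nu\big\{\cH(\nu)+\langle f\rangle_\nu+g(\langle\phi\rangle_\nu)\big\}\label{eq:F}
\end{align}
where $\nu$ ranges over the probability measures on $\Omega$.
The dense model $\E[Z^n]$ of~\cite{MT} is the case
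\begin{equation*}
\Omega=\cX^n,\qquad \phi(x)=\big(x^{(a)}x^{(b)}\big)_{1\le a\le b\le n}
\end{equation*}
with $\cX\subset\mathbb{R}$ finite and $d=n(n+1)/2$.

\begin{theorem}[Central approximation, dense case~\cite{MT}]\label{thm:dense}
Suppose that~\eqref{eq:F} has a unique maximizer $\nu^*$, that $\nu^*>0$, and that $g$ has a second-order Taylor expansion at $q:=\langle\phi\rangle_{\nu^*}$, with Hessian matrix $D^2g$.
Let $U':=\langle\phi\phi^t\rangle_{\nu^*}$ and $U:=qq^t$, and suppose that
\begin{equation*}
\Delta:=\det\big(I-D^2g\,(U'-U)\big)>0.
\end{equation*}
Then $Z_N=\e^{NF}\Delta^{-\frac12}(1+o(1))$ as $N\to\infty$.
\end{theorem}

\subsection{On the assumptions}
The expansion of $g$, with remainder $o(\|y\|^2)$ at $q+y$, is the sense in which the Hessian is used in~\cite{MT}.
We need it at the single point $q$.
No symmetry among replicas is required, $U'-U$ may be singular, and $D^2g$ may be indefinite.

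If there are finitely many maximizers, each satisfying the other assumptions, then $\Delta^{-1/2}$ is replaced by its sum over the maximizers, as remarked in~\cite{MT}.
This is also proved below.

\subsection{Proof}\label{sec:proof}
\emph{Change of measure.}
Write $\cK(\nu):=\cK(\nu\|\nu^*)$ and
\begin{equation*}
h(\nu):=\langle f-\log\nu^*\rangle_\nu+g(\langle\phi\rangle_\nu)-F.
\end{equation*}
Since $\prod_i\nu^*(x_i)=\exp\{N\langle\log\nu^*\rangle_{L_N}\}$, we have
\begin{equation}\label{eq:tilt}
\e^{-NF}Z_N=\E_{\nu^*}[Y_N],\qquad Y_N:=\e^{Nh(L_N)}.
\end{equation}
The function maximized in~\eqref{eq:F} is $F+h-\cK$.
Hence $h<\cK$ except at $\nu^*$, where both vanish.

\emph{Domination.}
Use the coordinates $u(x):=(\nu(x)-\nu^*(x))/\sqrt{\nu^*(x)}$.
As $\nu^*>0$, they fill a neighborhood of $0$ in the hyperplane $T$ orthogonal to the unit vector $\sqrt{\nu^*}$.
Let $W$ be the matrix with columns $\sqrt{\nu^*(x)}\,(\phi(x)-q)$, $x\in\Omega$, so that
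\begin{equation*}
Wu=\langle\phi\rangle_\nu-q,\quad W\sqrt{\nu^*}=0,\quad WW^t=U'-U.
\end{equation*}
The symmetric matrix $M:=W^tD^2g\,W$ annihilates $\sqrt{\nu^*}$.
It satisfies $\det(I-M)=\Delta$, because block elimination shows that both sides equal
$\det\big(\begin{smallmatrix}I&W^t\\ D^2g\,W&I\end{smallmatrix}\big)$.
Taylor's formula gives
\begin{equation}\label{eq:taylor}
\cK=\tfrac12\|u\|^2+o(\|u\|^2),\qquad
h=\tfrac12u^tMu+o(\|u\|^2)
\end{equation}
where $h$ has no linear term because $h\le\cK$.
For the same reason, the eigenvalues of $M$ are at most $1$, and none equals $1$ since $\Delta\ne0$.
Therefore $\limsup_{\nu\to\nu^*}h/\cK<1$.
Outside any open neighborhood of $\nu^*$, the ratio $h/\cK$ is continuous and less than $1$ on a compact set.
Thus there is $\theta\in(0,1)$ such that
\begin{equation}\label{eq:dom}
h(\nu)\le\theta\cK(\nu)\qquad\text{for all }\nu.
\end{equation}
For $1<p<1/\theta$ and all $N$, Lemma~\ref{lem:trace} now yields
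\begin{equation}\label{eq:moment}
\E_{\nu^*}[Y_N^p]\le(1-p\theta)^{-(|\Omega|-1)}.
\end{equation}

\emph{Passage to the limit.}
Let $\xi_N$ be the value of $\sqrt N\,u$ at $\nu=L_N$.
By the central limit theorem, $\xi_N\Rightarrow\xi$, where $\xi$ is centered Gaussian with covariance $\Pi:=I-\sqrt{\nu^*}\sqrt{\nu^*}^{\,t}$, i.e., a standard Gaussian vector of $T$.
By~\eqref{eq:taylor} and the tightness of $\xi_N$,
\begin{equation}\label{eq:prob}
Nh(L_N)-\tfrac12\xi_N^tM\xi_N\to0\quad\text{in probability}.
\end{equation}
Hence $Y_N\Rightarrow\e^{\xi^tM\xi/2}$.
By~\eqref{eq:moment} and the moment criterion,
\begin{equation*}
\E_{\nu^*}[Y_N]\to\E\big[\e^{\xi^tM\xi/2}\big]=\prod_i(1-\lambda_i)^{-\frac12}=\Delta^{-\frac12}
\end{equation*}
where the $\lambda_i$ are the eigenvalues of $M$ on $T$.
With~\eqref{eq:tilt}, this proves Theorem~\ref{thm:dense}.\hfill$\square$

For finitely many maximizers, assign each $\nu$ to a nearest one, and split~\eqref{eq:Z} according to the cell containing $L_N$.
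The cell $A$ of $\nu^*$ is a neighborhood of $\nu^*$ whose closure contains no other maximizer, so~\eqref{eq:dom} holds on $A$.
The same proof then applies to $Y_N\mathbb{I}\{L_N\in A\}$, as the indicator tends to $1$ in probability.

\subsection{Fluctuation of the empirical distribution}
The next statement is the counterpart of~\cite[Theorem~4]{MT} for a fixed positive integer $n$.
We make no claim about the replica limit $n\to0$.

\begin{theorem}[Gaussian fluctuation, dense case]
Under the assumptions of Theorem~\ref{thm:dense}, draw $\bm{x}$ with probability proportional to its summand in~\eqref{eq:Z}.
Then $\sqrt N(L_N-\nu^*)$ converges in law to the centered Gaussian vector with covariance $\Gamma(I-JD^2g\,J^t\Gamma)^{-1}$, where $\Gamma:=\diag(\nu^*)-\nu^*\nu^{*t}$ and $J$ has rows $\phi(x)^t$.
\end{theorem}
\begin{proof}
For bounded continuous $\psi$, the mean of $\psi(\xi_N)$ is $\E_{\nu^*}[\psi(\xi_N)Y_N]/\E_{\nu^*}[Y_N]$.
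By~\eqref{eq:moment} and~\eqref{eq:prob}, the limit law of $\xi_N$ thus has density proportional to $\e^{-u^t(I-M)u/2}$ on $T$.
Put $B:=\Pi\diag(\sqrt{\nu^*})$.
Then $\sqrt N(L_N-\nu^*)=B^t\xi_N$, so the limiting covariance is $B^t(I-M)^{-1}B$.
This is the stated matrix, since $B^tB=\Gamma$ and $W^t=BJ$ give $(I-M)B=B(I-JD^2g\,J^t\Gamma)$, and the last factor has determinant $\Delta$ by block elimination.
\end{proof}

\section{Random regular factor graphs}\label{sec:sparse}
Take $N$ variable nodes of degree $l$ and $m=Nl/r$ factor nodes of degree $r$, and match their $Nl$ sockets uniformly at random.
For a finite set $\cX$ and a function $f\colon\cX^r\to[0,\infty)$ with non-empty support $\cS$, let
\begin{equation*}
Z:=\sum_{\bm{x}\in\cX^N}\prod_{a=1}^mf(\bm{x}_{\partial a})
\end{equation*}
where $\bm{x}_{\partial a}$ lists the values at the sockets of the factor node $a$.
Let $c(z)\in\mathbb{Z}^{\cX}$ count the letters of $z\in\cS$, and put $\phi:=c/r$.
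In this section the exponent is
\begin{equation}\label{eq:Fs}
F:=\max_\mu\Big\{\frac lr\cH(\mu)+\frac lr\langle\log f\rangle_\mu-(l-1)\cH(\langle\phi\rangle_\mu)\Big\}
\end{equation}
where $\mu$ ranges over the probability measures on $\cS$.

Fix $z_0\in\cS$, and let $G$ be the subgroup of $(\mathbb{Z}/l\mathbb{Z})^{\cX}$ generated by the vectors $c(z)-c(z_0)$, $z\in\cS$.
Call $N$ \emph{admissible} if $m$ is an integer and $mc(z_0)$ lies in $G$ modulo $l$.
Every multiple of $r$ is admissible.

\begin{theorem}[Central approximation, regular factor graphs]\label{thm:sparse}
Suppose that~\eqref{eq:Fs} has a unique maximizer $\mu^*$ and that $\nu^*:=\langle\phi\rangle_{\mu^*}>0$.
Let $C:=\frac{r(l-1)}l\diag(1/\nu^*)$, $V':=\langle\phi\phi^t\rangle_{\mu^*}$ and $V:=\nu^*\nu^{*t}$, and suppose that $\Delta:=\det(I-C(V'-V))>0$.
Then, as $N\to\infty$ through admissible values,
\begin{equation*}
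\E[Z]=\e^{NF}\,\frac{l^{(|\cX|-1)/2}}{|G|}\,\Delta^{-\frac12}(1+o(1)).
\end{equation*}
If $m$ is an integer but $N$ is not admissible, then $Z=0$.
\end{theorem}

This is~\cite[Theorem~5]{MT}, in which the integer $s$, evaluated there for prime $l$ and for binary alphabets, is identified as $|G|$.
The restriction on $N$ is not stated in~\cite{MT}, but it cannot be dropped.
For $l=r=2$, $\cX=\{0,1\}$ and $f=\mathbb{I}\{x_1\ne x_2\}$, all the assumptions hold, while $Z=0$ for odd $N$.

\begin{proof}
For $\bm{z}\in\cS^m$, let $v:=\sum_ac(z_a)/l$, and let $\chi_m$ be the indicator that $v$ is an integer vector.
An assignment of type $v$ induces on the factor sockets a uniformly random string of type $lv$.
Hence
\begin{equation}\label{eq:count}
\E[Z]=\sum_{\bm{z}\in\cS^m:\,\chi_m=1}\binom Nv\binom{Nl}{lv}^{-1}\prod_{a=1}^mf(z_a).
\end{equation}
Here $\chi_m=1$ means that
\begin{equation}\label{eq:walk}
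\sum_{a=1}^m\big(c(z_a)-c(z_0)\big)\equiv-mc(z_0)\pmod l
\end{equation}
which is impossible unless $N$ is admissible.

We apply Section~\ref{sec:proof} with $m$ letters from $\Omega=\cS$, with $\log f$ in place of $f$, and with $g:=-\frac{r(l-1)}l\cH$, so that $D^2g=C$.
Only $\mu^*>0$ remains to be checked.
If $\mu^*(z)=0$, then passing to $(1-\epsilon)\mu^*+\epsilon\delta_z$ raises $\cH(\mu)$ by $\epsilon\log(1/\epsilon)+O(\epsilon)$.
It changes the other terms of~\eqref{eq:Fs} by $O(\epsilon)$ since $\nu^*>0$, which contradicts maximality.

Put $\sigma(j):=j!\,\e^j/j^j$ and $\rho(j):=\sigma(lj)/\sigma(j)$.
Let $b_m:=\rho(N)^{-1}\prod_x\rho(v_x)$ if $\chi_m=1$, and $b_m:=0$ otherwise.
The ratio of multinomial coefficients in~\eqref{eq:count} is exactly $b_m\e^{mg(v/N)}$, and $v/N=\langle\phi\rangle_{L_m}$.
As in~\eqref{eq:tilt}, it follows that
\begin{equation*}
\e^{-NF}\E[Z]=\E_{\mu^*}[b_mY_m].
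\end{equation*}
Stirling's formula gives $\rho(j)\to\sqrt l$, so $b_m$ is uniformly bounded.
Since $v/N\to\nu^*>0$ in probability, also $b_m-l^{(|\cX|-1)/2}\chi_m\to0$ in probability.

The left side of~\eqref{eq:walk} is a random walk on the finite group $G$.
Its steps generate $G$ and vanish with positive probability, so its law tends to the uniform one.
Condition on all but the last $\lfloor m^{1/3}\rfloor$ letters.
For admissible $N$, the conditional probability of~\eqref{eq:walk} then tends to $1/|G|$ uniformly, whereas these last letters contribute only $O(m^{-1/6})$ to $\xi_m$.
Thus $(\chi_m,\xi_m)\Rightarrow(\chi,\xi)$, where $\chi$ is a Bernoulli variable of mean $1/|G|$ independent of $\xi$.
By~\eqref{eq:prob},
\begin{equation*}
b_mY_m\Rightarrow l^{(|\cX|-1)/2}\chi\,\e^{\xi^tM\xi/2}
\end{equation*}
and~\eqref{eq:moment} with the moment criterion completes the proof.
\end{proof}

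\end{document}
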